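# Training on the Wrong Loss: Almost-Linear AUC Regret Bounds for Structured Ranking

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chakrabarti, Khanna, Sawant and Bhattacharyya observed that a structured ranking SVM is often not best trained on its test criterion, and suggested better feature maps as the remedy. We study this question for binary relevance and unrestricted scoring functions, and find that the remedy lies in the training loss. We keep the standard partial order feature map and raise each document's share of the AUC loss to the power $1+\gamma$, with $0<\gamma\le1$. On a list of $n$ documents, the most violated constraint can then be found exactly in $O(n\log n)$ time. On every list, a scorer with AUC regret $r$ has excess hinge loss $\Omega(\gamma r^{1+\gamma})$. For a suitable $\gamma$, regret is at most $O(\log n)$ times excess hinge loss. The bounds extend to independently sampled lists, up to a term that vanishes as both classes grow.

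We prove a matching lower bound for this feature map and all $[0,1]$-valued cell-additive losses, a class that contains AUC, MAP, MRR and NDCG. In this class the factor $\log n$ is necessary, and a regular length-independent bound $\psi$ is attainable up to a constant exactly when $\int_0^1\psi(r)r^{-2}dr<\infty$. Finally, no feature map that is maximized by sorting makes training on MAP, clipped MRR or clipped NDCG correct on all lists.

**Keywords:** Max-margin learning to rank, Consistency, Surrogate regret bounds.

## 1. INTRODUCTION

A structured ranking SVM has two design parameters, a feature map $\phi$ and a training loss $\Delta$. It is customary to set $\Delta$ to the test criterion. Chakrabarti *et al.* [1] tested this custom on four criteria and five data sets, and found little support for it. They conjectured that the usual feature maps fit the criteria poorly, and left the design of better maps as their main open problem.

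We ask how good the framework can become when $\Delta$ may be chosen freely. To separate this question from the choice of document features, we allow any scoring function of the feature vector. The remaining difficulty is label noise: good and bad documents can have the same feature vector, as they do in LETOR [1, Section 4.1].

### 1.1 Existing guarantees

A *regret bound* limits the suboptimality of a ranker in terms of its suboptimality for the training objective. For AUC under arbitrary label noise, the following is known.

**Itemwise** strongly proper losses give square-root bounds: excess training risk $\epsilon$ implies regret $O(\sqrt\epsilon)$ [2, 3].

**Pairwise** exponential and logistic losses also give square-root bounds [4]. The pairwise hinge gives no bound at all, because its minimizers can tie documents of different quality [4, 5].

**Listwise** structured SVMs exist for AUC [6], MAP [7], NDCG and MRR [1]. Their objectives bound the training loss from above, which does not control regret. SVMauc is equivalent to the pairwise hinge and inherits its ties.

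More generally, max-margin training is consistent for its own loss only under severe conditions [8], although it can be consistent for a different loss [9]. Consistent polyhedral surrogates exist for every finite problem [10, 11] and have linear regret bounds [12], but these constructions replace the structured SVM objective. We know of no earlier AUC regret bound under arbitrary noise for the structured ranking SVM itself, with any training loss.

### 1.2 Our contributions

Our first contribution is SVMpow, a structured SVM with the standard feature map $\phi_{\rm po}$ and an exact $O(n\log n)$ 'argmax' routine (Section 3.2). Its loss is a symmetric form of Rudin's $p$-norm push [13], with $p=1+\gamma$. Rudin uses the exponent to emphasize the top of the list. We use it to remove ties, and any $\gamma\in(0,1]$ suffices.

Our second and main contribution is a regret bound for SVMpow with exponent $1/(1+\gamma)$, arbitrarily close to one (Theorem 3.1). It holds on every list, and on independently sampled lists up to an additive term (Section 3.6). For a fixed distribution with finite support and sufficiently many sampled documents of each class, every minimizer of the expected objective is optimal for AUC, MAP, MRR and NDCG at once.

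Our third contribution is a matching lower bound (Section 4.1). It covers $\phi_{\rm po}$ with every bounded loss that is a sum of nonnegative cell costs, the form used by the generic dynamic program of [1, Figure 2].

We also show that redesigning the feature map, within the class of maps maximized by sorting, cannot make training on MAP, clipped MRR or clipped NDCG correct on all lists (Section 4.2).

## 2. BACKGROUND

### 2.1 Lists, scorers and regret

Fix a query. Its list has $n^+\ge1$ good and $n^-\ge1$ bad documents, with $n=n^++n^-$. Let $X$ be the set of distinct feature vectors, which we call *values*. Let $P$ and $Q$ be their distributions among the good and the bad documents. A *scorer* is any function $s:X\to\mathbb R$. Linear models realize all scorers when the values are linearly independent.

$\mathrm{AUC}(s)$ is the probability that a draw from $P$ outscores an independent draw from $Q$, with ties counting one half. Define

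$$\mathrm{Reg}(s)=\max_{s'}\mathrm{AUC}(s')-\mathrm{AUC}(s).$$

The regret is zero exactly when a larger ratio $P(x)/Q(x)$ always receives a strictly larger score. We call such a scorer *correct*.

### 2.2 The structured hinge

Write $b\succ g$ if the order $y$ puts bad document $b$ above good document $g$. With $\phi_{\rm po}$ and $s(x)=2w^\top x$, the smallest feasible slack of the query is [1, Fact 3.1]

$$J(s)=\max_y\Big\{\Delta(y)+\frac1{n^+n^-}\sum_{b\succ g}(s_b-s_g)\Big\}.\tag{1}$$

The *excess* of $s$ is $\mathrm{Exc}(s)=J(s)-\min_{s'}J(s')$. The minimum exists because $J$ is polyhedral and nonnegative.

### 2.3 Cell-additive losses

Number the good documents of $y$ from the bottom and the bad documents from the top. The pairs $(i,j)$ for which bad document $j$ lies above good document $i$ form a down-closed set of cells, the *diagram* $K$ of $y$. A loss is *cell-additive* if

$$\Delta(y)=\sum_{(i,j)\in K}c_{ij},\qquad c_{ij}\ge0.$$

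The costs may depend arbitrarily on $n^+$ and $n^-$. The losses for AUC, MAP, MRR and NDCG (one minus the criterion) are all cell-additive. Indeed, each is a sum over $i$ of a nondecreasing function of the number of bad documents above good document $i$.

## 3. ALGORITHMS AND ANALYSIS

### 3.1 Loss design

Let $p_g$ be the fraction of bad documents above $g$, and $q_b$ the fraction of good documents below $b$. For a function $A$ on $[0,1]$, put

$$\Delta_A(y)=\frac1{n^+}\sum_gA(p_g)+\frac1{n^-}\sum_bA(q_b).$$

The choice $A(t)=t/2$ gives $\Delta_{\rm AUC}$. SVMpow uses $A(t)=t^{1+\gamma}/2$ with $0<\gamma\le1$, so its loss also lies in $[0,1]$.

Call $A\in C^1[0,1]$ *admissible* if $A(0)=A'(0)=0$, the second derivative is continuous, positive and nonincreasing on $(0,1]$, and $tA''(t)$ is nondecreasing. The powers above are admissible. For admissible $A$, the loss $\Delta_A$ is cell-additive, with

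$$c_{ij}=\frac{\alpha_i^++\alpha_j^-}{n^+n^-},\qquad \alpha_j^\pm=n^\pm\Big[A\Big(\frac j{n^\pm}\Big)-A\Big(\frac{j-1}{n^\pm}\Big)\Big].$$

**Theorem 3.1.** *For admissible $A$, every list and every scorer satisfy*

$$\mathrm{Exc}(s)\ge\frac12\int_0^{\mathrm{Reg}(s)/4}tA''(t)\,dt.\tag{2}$$

*In particular, every minimizer of $J$ is correct. For SVMpow,*

$$\mathrm{Exc}(s)\ge\frac\gamma4\Big(\frac{\mathrm{Reg}(s)}4\Big)^{1+\gamma},\tag{3}$$

*and the choice $\gamma=1/\ln(2n^2)$ gives $\mathrm{Reg}(s)\le16e\ln(2n^2)\,\mathrm{Exc}(s)$.*

We give the algorithm first, and prove the theorem in Sections 3.3–3.5.

### 3.2 New algorithm SVMpow

Figure 1 shows the 'argmax' routine. Step 3 pools adjacent violators [14]. Pooling and then merging is also the classical way to schedule chains of jobs [15].

```
1: sort bad documents b_1, b_2, ... by decreasing score,
   and good documents g_1, g_2, ... by increasing score
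2: β_j ← s(b_j) + α⁻_j ;   χ_i ← −s(g_i) + α⁺_i
3: β', χ' ← nonincreasing isotonic regressions of β, χ
4: merge the lists, placing b_j above g_i iff β'_j + χ'_i > 0
```

**Figure 1: SVMpow 'argmax' for one query.**

**Fact 3.2.** *For admissible $A$, Figure 1 solves (1) exactly, using $O(n)$ operations and evaluations of $A$ after sorting.*

*Proof.* Isotonic regression takes linear time and replaces $\beta$ by its means on consecutive blocks. Prefix sums of $\beta'$ dominate those of $\beta$, with equality at block ends.

Put $\rho_{b_j}=\beta'_j-s_{b_j}$. Within a block, $\rho$ is nondecreasing. By the prefix inequalities, it is at least $\alpha^-_j$ at the first index of the block and at most $\alpha_j^-$ at the last. Since $\alpha^-$ increases, $\rho$ is nondecreasing throughout and lies in $[0,A'(1)]$. Its prefix sums dominate those of $\alpha^-$. Hence every set $T$ of bad documents satisfies

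$$\frac1{n^-}\sum_{b\in T}\rho_b\ge A(|T|/n^-).\tag{4}$$

The same holds for good documents, with $\rho_{g_i}=\chi'_i+s_{g_i}$. So the objective of any order is at most

$$\frac1{n^+n^-}\sum_{b\succ g}(s_b+\rho_b-s_g+\rho_g)\le\frac1{n^+n^-}\sum_{g,b}(s_b+\rho_b-s_g+\rho_g)_+.\tag{5}$$

The returned order inverts exactly the pairs with a positive summand. Every row and column of its diagram stops at a block end, where (4) is tight. It therefore attains the right side of (5). □

### 3.3 Thresholds and rounding

Scale diagrams to the unit square, with coordinate $a$ along the good documents and $v$ along the bad ones. Let $p_K(a)$ and $q_K(v)$ be the row and column lengths of $K$, and let $|\cdot|$ denote area. Define

$$\begin{aligned}\kappa_K(a,v)&=\int_0^ap_K+\int_0^vq_K-|K|\\&=\big|K\cap([0,a]\times[0,v])\big|-\big|K\cap((a,1]\times(v,1])\big|.\end{aligned}$$

This function is concave and nondecreasing, and it vanishes at $(1,0)$ and $(0,1)$.

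A threshold $\tau$ gives the *error point* $V_\tau=(P(s\le\tau),Q(s>\tau))$. For a fixed diagram, the best order in (1) sorts each class by score. Writing $s_b-s_g=\int(\mathbf 1[s_b>\tau]-\mathbf 1[s_g>\tau])\,d\tau$, we get

$$J(s)=\max_K\Big\{\Delta(K)+\int\kappa_K(V_\tau)\,d\tau\Big\}.\tag{6}$$

The loss $\Delta_A$ extends to every down-closed subset of the square:

$$\Delta_A(K)=\int_0^1A(p_K)+\int_0^1A(q_K)=\iint_K\big(A'(a)+A'(v)\big).$$

For a random diagram, write $f(a)=\mathbb E\int_0^ap_K$ and $h(v)=\mathbb E\int_0^vq_K$. Then $\kappa=\mathbb E\kappa_K$ equals $f(a)+h(v)-f(1)$. The *gap* of a concave function on an interval is the function minus its chord there.

**Fact 3.3 (Rounding).** *Given a random diagram and an interval $I$, there is a random diagram with no row length in the interior of $I$ such that:*

- *$f$ is unchanged;*
- *$h$ is replaced by its chord on $I$ and is unchanged elsewhere;*
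- *$\mathbb E\Delta_A$ increases by $\int_IA''\cdot\mathrm{gap}_h$.*

*The same holds with rows and columns exchanged.*

*Proof.* Draw $t$ uniformly from $I$. Move each row length in $I$ to the right endpoint if it exceeds $t$, and to the left endpoint otherwise. This map is monotone, so the result is a diagram. Each row keeps its expected length, so $f$ is unchanged.

Columns outside $I$ do not change, and all columns in $I$ get length $q_K(t)$. Thus $h$ becomes its chord, and $\mathbb E\int A(q_K)$ is unchanged. Finally, $\int A(p_K)=\int A'q_K$, whose expectation changes by $-\int_IA'\cdot\mathrm{gap}_h'=\int_IA''\cdot\mathrm{gap}_h$. □

Rounding on all intervals of a finite grid produces grid diagrams. It preserves $\kappa$ at grid points and does not decrease $\mathbb E\Delta_A$. So for $\Delta_A$ we may let $K$ range over all down-closed sets in (6). Formula (6) then defines $J$ for arbitrary distributions $P,Q$ on a finite set, and we prove (2) in this generality. For other losses, $K$ ranges over the diagrams of the given list.

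### 3.4 A dual view of the hinge

A *region* is a convex polygon $\Omega\subseteq[0,1]^2$ containing $(1,0)$, $(0,1)$ and $(1,1)$. Its *frontier* is its lower-left boundary, from $(1,0)$ to $(0,1)$.

Let $\Omega_s$ be the convex hull of $(1,1)$ and the error points of $s$. Let $\Omega^*$ be the region of a correct scorer. Its area is the optimal AUC, and it contains every $\Omega_s$ by the Neyman–Pearson lemma. Define

$$\Phi(\Omega)=\max\{\mathbb E\Delta(K):\ \kappa\ge0\text{ on }\Omega\},$$

where the maximum is over random diagrams. By concavity and monotonicity, the constraint need only be checked at frontier vertices. For $\Delta_A$, rounding to the grid through these vertices makes this a finite linear program, so the maximum is attained. Shrinking $\Omega$ cannot decrease $\Phi$.

**Fact 3.4.** *For any cell-additive loss, $J(s)\ge\Phi(\Omega_s)$ and $\min J=\Phi(\Omega^*)$. Moreover, $|\Omega^*\setminus\Omega_s|\ge\mathrm{Reg}(s)/2$.*

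*Proof.* Averaging (6) over a feasible random diagram gives the first claim, and hence $\min J\ge\Phi(\Omega^*)$.

Now sort the values by ratio, and let $\lambda_l\ge0$ be the consecutive score differences. Then (6) reads $\max_K\{\Delta(K)+\sum_l\lambda_l\kappa_K(V_l)\}$, where the points $V_l$ trace the frontier of $\Omega^*$. Only finitely many $K$ matter. By linear programming duality, the minimum over $\lambda$ is $\Phi(\Omega^*)$.

For the last claim we use the reflection idea of Flach and Wu [16]. The frontier vertices of $\Omega_s$ cut the ranking into blocks. Tying each block gives AUC $|\Omega_s|$. Reversing each block therefore gives AUC $2|\Omega_s|-\mathrm{AUC}(s)$. This is at most $|\Omega^*|$, which rearranges to the claim. □

For the rest of Section 3, $\Delta=\Delta_A$ with $A$ admissible.

**Fact 3.5.** *An optimal random diagram for $\Phi(\Omega)$ almost surely contains the complement of $\Omega$, up to null sets. It has $\kappa=0$ on the whole frontier.*

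*Proof.* The complement of $\Omega$ is down-closed, and it misses the upper-right quadrant of each point of $\Omega$. Adding it to $K$ thus preserves feasibility. The density $A'(a)+A'(v)$ is positive almost everywhere, so optimality gives the first claim.

Suppose $\kappa>0$ on a maximal open arc of the frontier. Its endpoints $(a_1,v_0)$ and $(a_0,v_1)$ have $\kappa=0$. With a small probability, round on $[a_0,a_1]$ and $[v_0,v_1]$. Frontier points outside the arc keep their value of $\kappa$, and the finitely many vertices inside it keep a positive value. So the result is feasible.

By optimality and $A''>0$, both gaps must vanish. Then $\kappa$ is affine on $[a_0,a_1]\times[v_0,v_1]$, so it is zero on the chord of the arc. The arc lies weakly below this chord and $\kappa$ is nondecreasing. Hence $\kappa\le0$ on the arc, a contradiction. □

### 3.5 The regret bound

The next fact is the key step. Removing a thin slice from a region raises $\Phi$ in proportion to the area removed.

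**Fact 3.6.** *Cut $\Omega$ along a chord joining frontier points $(a_1,v_0)$ and $(a_0,v_1)$, where $\ell=a_1-a_0>0$ and $m=v_1-v_0>0$. Let $S$ be the part below the chord, and suppose $|S|\le\theta\ell m$ with $\theta<1/2$. Then*

$$\Phi(\Omega\setminus S)-\Phi(\Omega)\ge\Big(\frac14-\frac\theta2\Big)\iint_S\omega(\min\{a,v\}),\qquad\omega(t)=tA''(t).$$

*Proof.* Take an optimal random diagram for $\Omega$. Let $M_f$ and $M_h$ be the largest gaps of $f$ on $[a_0,a_1]$ and of $h$ on $[v_0,v_1]$. Rounding on both intervals gives a feasible solution for $\Omega\setminus S$, because $\kappa$ is unchanged at the frontier vertices of that region. The gaps are concave and $A''$ is nonincreasing, so the gain is at least

$$\tfrac12\big(A''(a_1)\,\ell M_f+A''(v_1)\,mM_h\big).\tag{7}$$

Let $\bar p$ and $\bar q$ be the slopes of the chords of $f$ and $h$. By Fact 3.5, $\kappa$ vanishes at both endpoints, so $\bar p\ell=\bar qm$. The diagram contains the complement of $\Omega$, so $\bar p\ell\ge\ell v_0+\ell m/2-|S|$. This and its symmetric counterpart give

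$$\bar p\ge(\tfrac12-\theta)v_1,\qquad\bar q\ge(\tfrac12-\theta)a_1.\tag{8}$$

On the box $[a_0,a_1]\times[v_0,v_1]$ we have $\kappa=L+\mathrm{gap}_f+\mathrm{gap}_h$. Here $L$ is affine, has gradient $(\bar p,\bar q)$, and vanishes on the cutting chord. Since $\kappa=0$ on the frontier, the distance from frontier to chord in the $v$ direction is at most $(M_f+M_h)/\bar q$. Therefore

$$|S|\le\frac{\ell(M_f+M_h)}{\bar q}=\frac{\ell M_f}{\bar q}+\frac{mM_h}{\bar p}.$$

It follows that (7) is at least $\frac12\min\{\bar qA''(a_1),\bar pA''(v_1)\}\,|S|$. Now apply (8) and the monotonicity of $\omega$. □

*Proof of Theorem 3.1.* The region $\Omega_s$ is obtained from $\Omega^*$ by finitely many cuts along lines of negative slope.

Consider one cut, which removes a cap of depth $d$, measured from its deepest point. Fix $0<\theta<1/2$ and slice the cap by parallel lines at distances $d(1-\theta)^l$, $l=0,1,\dots$, from that point. Everything below one of these chords lies in the right triangle under it, which has legs $\ell$ and $m$. The slice next to the chord occupies at most a fraction $\theta$ of the depth of this triangle. Its area is therefore at most $\theta\ell m$.

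Discard an arbitrarily small tip of the cap, which cannot decrease $\Phi$. Then remove the remaining slices one by one, using Fact 3.6. Summing over all cuts and letting $\theta\to0$, we get from Fact 3.4

$$\mathrm{Exc}(s)\ge\Phi(\Omega_s)-\Phi(\Omega^*)\ge\frac14\iint_{\Omega^*\setminus\Omega_s}\omega(\min\{a,v\}).$$

The set $\{\min\{a,v\}\le t\}$ has area at most $2t$. So the integral over any set of area $\mu$ is at least $2\int_0^{\mu/2}\omega$. Here $\mu\ge\mathrm{Reg}(s)/2$, which proves (2), and (3) follows by integration.

Finally, a nonzero regret on a list is at least $1/(2n^+n^-)\ge2/n^2$. For $\gamma=1/\ln(2n^2)$ this gives $(\mathrm{Reg}(s)/4)^\gamma\ge1/e$, and the last claim follows. □

### 3.6 Sampled lists

Now let $P,Q$ be any distributions on a finite set. Draw $n^+$ good documents from $P$ and $n^-$ bad documents from $Q$, all independently. Let $\bar J(s)$ be the expectation of (1), and put $N=\min\{n^+,n^-\}$. Regret is measured with respect to $P$ and $Q$.

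**Theorem 3.7.** *For SVMpow and every scorer,*

$$\frac\gamma4\Big(\frac{\mathrm{Reg}(s)}4\Big)^{1+\gamma}\le\bar J(s)-\inf\bar J+\frac1{\sqrt N}.\tag{9}$$

*If $N\ge3$ and $\gamma=1/\ln N$, then $\mathrm{Reg}(s)\le27\ln N\,\big(\bar J(s)-\inf\bar J+N^{-1/2}\big)$.*

*Proof.* By (3), inequality (9) follows once we show $J\le\bar J\le J+N^{-1/2}$. For fixed $s$, both $J$ and $\bar J$ are continuous in $P$ and $Q$. We may therefore assume that we sample with replacement from a finite parent list.

Order the sample according to the maximizing order of the parent. The score term of (1) keeps its expectation, and by Jensen's inequality the expected loss does not decrease. So $\bar J\ge J$.

For the other direction, let each sampled document inherit its offset $\rho\in[0,1]$ from the proof of Fact 3.2. Let $W^\pm$ be the $L^1$ distance between the quantile functions of $\rho$ in the sample and in the parent, one for each class. Then (4) holds in the sample up to an error $W^\pm$. The hinge of the sample is thus at most its own right side of (5), plus $W^++W^-$. The first term has expectation $J(s)$. Each $W^\pm$ also equals the $L^1$ distance between the two distribution functions, so $\mathbb EW^\pm\le1/(2\sqrt{n^\pm})$.

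For the last claim, either $\mathrm{Reg}(s)\le4/\sqrt N$ or $(\mathrm{Reg}(s)/4)^\gamma\ge e^{-1/2}$. □

The constants do not depend on $X$, and the theorem extends to bounded measurable scorers on any space. To see this, round $s$ and a competing scorer down to multiples of $2^{-l}$, apply (9) to the finite partition they generate, and let $l\to\infty$. Both AUC values and $\bar J(s)$ converge.

**Fact 3.8.** *Fix $\gamma$, and fix $P,Q$ with finite support. For all large $N$, every minimizer of $\bar J$ is correct. It then maximizes expected AUC, MAP, MRR and NDCG on independently sampled test lists of any class sizes, with ties broken at random.*

*Proof.* Regret takes finitely many values, so (9) forces it to zero for large $N$.

The rest is the usual exchange argument behind the probability ranking principle. Condition on the unlabeled test documents, and on the labels of all but two adjacent ones. If exactly one of the two is good, the one with the larger ratio is at least as likely to be the good one. Placing it first cannot lower the expectation of any of the four criteria. □

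## 4. LOWER BOUNDS

### 4.1 No cell-additive loss does better

**Theorem 4.1.** *Let $n^+=3$ and $n^-\ge1620$. Use $\phi_{\rm po}$ with any cell-additive loss taking values in $[0,1]$. Let $\psi$ be positive and nondecreasing on $(0,1]$. If $\mathrm{Exc}(s)\ge\psi(\mathrm{Reg}(s))$ for all such lists and all scorers of positive regret, then*

$$\int_{5/n^-}^{1/324}\frac{\psi(r)}{r^2}\,dr\le432.$$

We show that the cost per cell must grow by about $\psi(r)/r$ at each geometric scale $r$. A bounded loss can afford only a bounded total.

*Proof.* In this proof we count cells instead of areas. A diagram is a triple of row lengths $p_1\ge p_2\ge p_3$. Its loss is $F_1(p_1)+F_2(p_2)+F(p_3)$, where all three functions are nondecreasing with values in $[0,1]$.

*A coarse list.* Let $3u<z\le n^-$. The first value has one good and $u$ bad documents. The second has two good and $z-u$ bad documents. Any remaining bad documents have a third value.

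The constraint $\kappa\ge0$ at $(0,z)$ forces $p_1\le z$. We may raise $p_1$ and $p_2$ to $z$, and $p_3$ to at least $u$, without violating the constraint at $(2,u)$. Writing $p=p_3$, Fact 3.4 gives

$$\min J=F_1(z)+F_2(z)+\max\{\mathbb EF(p):\ p\in\{u,\dots,z\},\ \mathbb Ep\le3u\}.\tag{10}$$

Choose an optimal $p$ with at most two support points. This is possible because the program has only two constraints.

*Its refinements.* Put $M=(u+z)/2$. For an integer $m$ with $2u\le m<M$, split the second value in two. Each part has one good document, and the parts have $m-u$ and $z-m$ bad documents. The optimal AUC rises by $(M-m)/(3n^-)$. For diagrams $(z,z,p)$, the new constraint at $(1,m)$ reads

$$\mathbb E(p-m)_+\le2m-z.\tag{11}$$

A minimizer for the coarse list is also a scorer for the refined list, with the same hinge. By hypothesis, refinement must therefore lower $\min J$ by at least $\psi\big((M-m)/(3n^-)\big)$.

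*Choice of scales.* Let $x_j=3^j+27$, and let $L$ be the largest index with $x_{L+1}\le n^-$. For $5\le j\le L$, take

$$u=u_j=x_{j-1}-18,\qquad z=x_{j+1}=9u-54.$$

Then $3u=x_j$ and $u\ge90$. Both $u$ and $z$ are even, and $3u\le M-u\le4u$.

*A tiny refinement locates $p$.* Take $m=M-1$. The optimal $p$ must violate (11), since otherwise $\min J$ would not fall. Hence $\mathbb E(p-M)_+>u-3$, and

$$\mathbb E\min\{p-u,z-p\}=\mathbb E(p-u)-2\,\mathbb E(p-M)_+<6.\tag{12}$$

Since $\mathbb Ep\le3u<M$, the two support points satisfy $u'<M<z'$. Let $\theta$ be the probability of $z'$. We have $u-3<\theta(M-u)\le2u$, so $1/5\le\theta\le2/3$. Now (12) gives $u'<u+18=x_{j-1}$ and $z'>z-30$. From $\theta(z'-u)\le2u$ we obtain $1/\theta\ge4-42/u$.

*A large refinement forces growth.* Take $m=z/2$. The constant $p=3u$ is feasible for this refined list. Put $D_j=F(x_j)-F(x_{j-1})$ and $r_j=3^j/(18n^-)\le u/(6n^-)$. Comparing with (10),

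$$\psi(r_j)\le(1-\theta)F(u')+\theta F(z')-F(x_j)\le\theta D_{j+1}-(1-\theta)D_j.$$

Therefore

$$D_{j+1}\ge3(1-14/u_j)\big(D_j+\psi(r_j)\big).$$

The product of the factors $1-14/u_j$ over $j\ge5$ exceeds $1/2$. Also $3^{L+1}\ge n^-/6$, by the choice of $L$. Unrolling the recurrence,

$$1\ge D_{L+1}\ge\frac12\sum_{j=5}^L3^{L+1-j}\psi(r_j)\ge\frac1{216}\sum_{j=5}^L\frac{\psi(r_j)}{r_j}.$$

To finish, note that $\int_{r_j/3}^{r_j}\psi(r)r^{-2}dr\le2\psi(r_j)/r_j$, that $r_5/3\le5/n^-$, and that $r_L\ge1/324$. □

Call $\psi$ *regular* if it is positive and continuous on $(0,1]$, with $\psi(r)/r$ nondecreasing and $\psi(r)/r^2$ nonincreasing.

**Theorem 4.2.** *Use $\phi_{\rm po}$, and allow any $[0,1]$-valued cell-additive loss for each pair of class sizes.*

1. *The smallest achievable $\Lambda$ such that $\mathrm{Reg}\le\Lambda\cdot\mathrm{Exc}$ on all lists of $n$ documents is $\Theta(\log n)$.*
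2. *For regular $\psi$, a bound $\mathrm{Exc}\ge c\,\psi(\mathrm{Reg})$ on all lists, with some constant $c>0$, is achievable if and only if $I=\int_0^1\psi(r)r^{-2}dr$ is finite.*

*Proof.* Part 1 combines Theorem 3.1 with Theorem 4.1 for $\psi(r)=r/\Lambda$. Necessity in part 2 follows from Theorem 4.1 as $n^-\to\infty$.

For sufficiency, take $A''(t)=\psi(t)/(2It^2)$ and $A(0)=A'(0)=0$. This $A$ is admissible, and $\Delta_A\le1$. For $t\le r$ we have $\psi(t)\ge t^2\psi(r)/r^2$. So (2) gives $\mathrm{Exc}\ge\psi(\mathrm{Reg})/(128I)$. □

Thus a bound of order $r/\log^2(1/r)$ near zero is achievable in this class, and one of order $r/\log(1/r)$ is not. Taking $\psi(r)=cr^{1+\gamma}$ in Theorem 4.1 also shows that the factor $\gamma$ in (3) is optimal up to a constant.

### 4.2 Feature map design cannot repair the criteria

Call $\phi(x,y)=\sum_ic_i(y)x_i$ a *sorting map* if:

- a document's coefficient depends only on its position and on the label pattern of $y$; and
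- for any scores, every order sorted by those scores maximizes $\sum_ic_i(y)s_i$.

Examples are $\phi_{\rm po}$, and $\phi_{\rm dorm}$ with any nonincreasing decay profile [1]. We take $\phi(x,y^*)$ to be the average over ideal orders, and subtract it from $\phi$. The hinge is then $J(s)=\max_y\{\Delta(y)+\sum_ic_i(y)s_i\}$.

**Theorem 4.3.** *Fix any sorting map for each pair of class sizes.*

1. *Train on MRR or NDCG clipped at rank $k$. On any list where each value has at least $k$ bad documents, $s=0$ minimizes $J$.*
2. *Train on MAP. There are three fixed pairs $(P,Q)$, each on at most three values, and an absolute constant $N_0$, with the following property. Whenever $n^+=n^-=N$ is a multiple of $N_0$, one of the three corresponding lists has an incorrect minimizer of $J$.*

The three pairs depend on neither the map nor $N$, so the error does not shrink with longer training lists. Our constants are small and not optimized.

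*Proof.* For part 1, sort by $s$ and put bad documents first within ties. This order has loss 1. Its score term is at least the average over ideal orders, which is zero. Hence $J(s)\ge1=J(0)$.

*Structure of a sorting map.* Let $G(T)$ be the sum of the coefficients of $T$ in any order that has $T$ as a prefix. It equals $\max_y\sum_{i\in T}c_i(y)$, so it is well defined and nonnegative. An order with prefixes $T\cap T'$ and $T\cup T'$ shows that $G$ is submodular, as in Edmonds' greedy theory [17].

Write $G(u,v)$ for its value on a fraction $u$ of the good and $v$ of the bad documents. It is concave in each argument, and it vanishes at $(0,0)$, $(1,0)$ and $(1,1)$. Put $Z=G(0,1)$.

Coefficients are increments of $G$, so within each class they are nonincreasing along any order. Swapping a good document over an adjacent bad one transfers a nonnegative weight from the bad coefficient to the good one. These weights define a measure $\mu$ on cells.

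Use the coordinate $u$ for good documents from the top, and $z$ for bad documents from the bottom. The correctly ordered pairs of $y$ form a down-closed set $D$. Let $k_y(u,z)$ be the sum of the coefficients of the top fraction $u$ of good documents and the top fraction $1-z$ of bad ones. Starting from the fully reversed order, we find

$$\begin{aligned}k_y(u,z)={}&Z(1-u-z)+e_1(u)+e_2(z)\\&+\mu\big(D\cap([0,u]\times[0,z])\big)-\mu\big(D\cap((u,1]\times(z,1])\big).\end{aligned}\tag{13}$$

Here $e_1(u)=G(u,1)-Z(1-u)$ and $e_2(z)=G(0,1-z)-Z(1-z)$ are concave and nonnegative. Formula (6) holds with $k_y$ in place of $\kappa_K$, evaluated at the threshold points $(P(s>\tau),Q(s\le\tau))$.

It suffices to find an incorrect scorer $s^\circ$ and a random order such that $\mathbb E\Delta=J(s^\circ)$, and $\mathbb Ek_y\ge0$ at the threshold points of the correct ranking. Then no correct scorer has a smaller hinge than $s^\circ$.

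Put $\eta=\max e_1+\max e_2$, $\delta=10^{-7}$, $\epsilon=10^{-6}$ and $\zeta=10^{-5}$. Choose $N_0$ so that all points below are grid points.

*Case $\eta\ge\delta Z$.* Take two values, with threshold point $(1/2+\delta/3,1/2)$. By concavity, the reversed order has $k_y\ge\eta/3-Z\delta/3\ge0$ there. It maximizes the loss, so we may take $s^\circ=0$.

*Case $\eta<\delta Z$.* Rescale so that $Z=1$. Apply (13) with $D=[0,u]\times[0,z]$, for which $k_y(u,z)=G(u,1-z)$. Concavity gives $G(u,v)\ge(1-u)v$. It follows that $\mu$ has total mass 1 and

$$\mu([0,u]\times[0,z])\ge uz-\delta.\tag{14}$$

Let $\sigma=(1+\epsilon)/2$, and consider two values with threshold point $(\sigma,\sigma)$. Let $s^\circ$ minimize $J$ over score differences $t\ge0$. Let $c(D)$ be the total MAP cell cost of $D$. Replacing $D$ by $D\cap[0,\sigma]^2$ cannot lower $k_y(\sigma,\sigma)$, and all cell costs are positive. So the maximizing orders have $D\subseteq[0,\sigma]^2$, and they maximize $t\mu(D)-c(D)$.

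By duality, some mixture of maximizers has $\mathbb Ek_y(\sigma,\sigma)\ge0$, with equality if $t>0$, and $\mathbb E\Delta=J(s^\circ)$. At $t=0$ only $D=\emptyset$ is a maximizer, and it has $k_y(\sigma,\sigma)<0$. So $t>0$, and (13) gives

$$\epsilon-\delta\le\mathbb E\mu(D)\le\epsilon.\tag{15}$$

We claim that no maximizer contains $[0,\sigma/3]^2$. For the $i$th good and $j$th bad document from the top, the MAP cell cost is $i/\big(N(i+j-1)(i+j)\big)$. This is always at least $i/(4N^3)$, and it is at most $9i/N^3$ inside $[0,\sigma]^2$. A maximizer containing the small square would have $c(D)\ge(\sigma/3)^3/8\ge1/1728$, which forces $t\ge1/1728$. Comparing with the strip $[0,\zeta]\times[0,\sigma]$ and using (14), every maximizer would then satisfy

$$\mu(D)\ge\zeta/2-\delta-1728\cdot9\zeta^2>\epsilon.$$

This contradicts (15).

Hence every cell of a maximizer has $u\le\sigma/3$ or $z\le\sigma/3$. One of these two strips carries at least half of $\mathbb E\mu(D)$. If it is the first, split the top value so as to create the threshold point

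$$U=\big(\sigma/3+\epsilon/12,\ 1-(1-\sigma)/3\big).$$

The three values now have strictly decreasing ratios, so $s^\circ$ is incorrect. By (13) and (15),

$$\mathbb Ek_y(U)\ge-5\epsilon/12+(\epsilon-\delta)/2>0,$$

as required. If it is the second strip, exchange the coordinates of $U$, which splits the bottom value. □

By Theorem 3.1, every minimizer of SVMpow is correct on all of these lists. The map $\phi_{\rm mrr}$ of [1] is not a sorting map, but part 1 applies to it too, because its score term is nonnegative on sorted orders.

## 5. CONCLUSION

With unrestricted scorers and binary relevance, the structured ranking SVM needs no new feature map to become correct. An arbitrarily small increase in the exponent of the AUC loss takes it from having no regret bound to having an almost-linear one. With the same feature map, no bounded cell-additive loss can remove the remaining logarithm. Training on MAP, clipped MRR or clipped NDCG fails on some lists for every sorting map.

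Our bounds compare against the best unrestricted scorer for each query, and do not by themselves give learning rates for restricted models. For sampled lists of fixed length they leave an additive term. We have not run experiments. It remains open whether a bounded loss that is not cell-additive can give a linear bound independent of list length.
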